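\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title[Termination and optimal rates of SHQP Dykstra's algorithms]
{Finite termination and optimal linear rates of SHQP Dykstra's algorithms
for polyhedral problems}
\author{Claude}
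\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much Dykstra's algorithm can gain from the supporting halfspaces
that it generates. Greedy SHQP (supporting halfspace-quadratic programming)
steps do not improve its worst case rate, and on an open set of polyhedral
problems they never reach the solution, however many halfspaces are kept. An
arbitrarily small rescaling of the correction vectors gives finite termination
on almost every polyhedral problem. We also find the best worst case rate over
all ways of weighting the halfspaces. For two polyhedra it is Dykstra's own
rate. For two subspaces it is given by an arithmetic-geometric mean, and the
speedup is less than $\pi/2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $X$ that
have a common point, and let $d\in X$. The best approximation problem (BAP) is
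\begin{eqnarray}
(BAP) & \min & \tfrac12\|x-d\|^2 \label{eq:BAP}\\
 & \mbox{s.t.} & x\in C:=C_1\cap\cdots\cap C_m.\nonumber
\end{eqnarray}
Its solution is the projection $\bar x:=P_C(d)$. We begin with the algorithms
that lead to our question.

\subsection{Dykstra's algorithm and the dual function}

Dykstra's algorithm \cite{Dyk83} maintains correction vectors
$y=(y_1,\dots,y_m)\in X^m$, initially zero, and the primal point
$x(y):=d-\sum_i y_i$. A \emph{projection step} on $C_i$ is
\begin{equation}\label{eq:step}
z\leftarrow x(y)+y_i,\qquad p\leftarrow P_{C_i}(z),\qquad y_i\leftarrow z-p.
\end{equation}
A \emph{sweep} consists of projection steps on $C_1,\dots,C_m$ in this order,
and $S(y)$ denotes its result. Boyle and Dykstra \cite{BD86} proved that the
points $p$ converge to $\bar x$ when sweeps are repeated.

\begin{defn}(Dual function) With $\delta^*(a,D):=\sup_{x\in D}\langle a,x\rangle$,
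let
\begin{equation}\label{eq:v}
v(y):=\tfrac12\|x(y)-\bar x\|^2+\sum_{i=1}^m\delta^*(y_i,C_i-\bar x).
\end{equation}
\end{defn}

Every term of \eqref{eq:v} is nonnegative, and $v(y)$ differs from
$\frac12\|x(y)\|^2+\sum_i\delta^*(y_i,C_i)$ by a constant. The step
\eqref{eq:step} minimizes $v$ over the block $y_i$ \cite{Han88,GM89}.

\subsection{Linear convergence for polyhedra and subspaces}

Asymptotic linear convergence was proved for halfspaces in \cite{IP90,DH94} and
for polyhedra in \cite{LT93}. Nonasymptotic linear rates are in
\cite{WL14,Yun14}, and rates for some nonpolyhedral sets are in \cite{WP23}.
For two closed subspaces, the cosine of the Friedrichs angle is
$c(C_1,C_2)=\|P_{C_2}P_{C_1}-P_C\|$, and the largest relative error after $N$
sweeps is exactly $c(C_1,C_2)^{2N-1}$ \cite{KW88}.

\subsection{The SHQP strategy}

The step \eqref{eq:step} reveals a halfspace that contains $C_i$. In Pang's
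SHQP strategy \cite{Pan15,Pan16}, such halfspaces are stored, and a quadratic
program assigns them the multipliers that are best for the dual function. In
\cite{Pan17}, Pang proved that Dykstra's algorithm for polyhedra keeps its
linear convergence when these greedy steps are inserted and the sets are
sampled almost cyclically. This shows that the steps are safe. It does not say
whether the convergence is in fact better than linear, or whether the greedy
multipliers are the right ones to use. We know of no lower bounds for this
algorithm.

\subsection{Finite termination}

Cases in which Dykstra's algorithm terminates are studied in \cite{BBHK20},
together with the opposite phenomenon of stalling; see also \cite{VK25}. The
result closest to ours is \cite[Theorem 3.5]{Pan15}. It concerns an SHQP
algorithm without correction vectors that keeps all its halfspaces. For
polyhedra in $\R^n$, it gives termination if $d-\bar x$ is in the interior of
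the normal cone of $C$ at $\bar x$, which forces $\bar x$ to be a vertex.

The limit of an affine iteration can also be recovered exactly from finitely
many iterates by polynomial extrapolation \cite{CJ76}, and extrapolation is
applied to the lasso in \cite{MGS18}. Our termination proof uses the same
Krylov spaces. The new difficulty is that extrapolation needs weights of both
signs, whereas multipliers of halfspaces are nonnegative.

\subsection{Polynomial acceleration}

For two subspaces at a small angle $\theta$, relaxation or Chebyshev
acceleration reduces the number of projections per digit from order
$\theta^{-2}$ to order $\theta^{-1}$; see \cite{FG17,ZC26}. Chebyshev's problem
with an $\ell_1$ bound on the coefficients is studied in \cite{BTA20}. We are
led instead to approximation by polynomials with nonnegative coefficients. Its
qualitative theory is in \cite{NW98}, and the combination of the inequality
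$|p(z)|\le p(|z|)$ with potential theory appears in \cite{BE15}.

\subsection{Contributions of this paper}

We ask how much the stored halfspaces can speed up Dykstra's algorithm, first
with the greedy multipliers of \cite{Pan17}, and then with arbitrary
nonnegative multipliers. The answer has four parts.
\begin{enumerate}
\item If the correction vectors are occasionally multiplied by numbers
arbitrarily close to $1$, then the algorithm of \cite{Pan17} reaches $\bar x$
in finitely many steps for almost every feasible problem with $m$ polyhedra in
$\R^n$. The solution may lie on a face of any dimension, $2n+1$ halfspaces per
set suffice, and the convergence is still linear on the exceptional problems
(Theorem \ref{thm:finite}).
\item Without the rescaling, there is an open set of problems in $\R^4$ on
which no order of projections and no choice of stored halfspaces leads to
termination. The worst case rate is no better than Dykstra's, even for two
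subspaces (Theorem \ref{thm:greedy}).
\item For two polyhedra, no choice of nonnegative multipliers improves on
Dykstra's worst case rate (Theorem \ref{thm:all}). In particular, ``almost
every'' cannot be replaced by ``every'' in (1).
\item For two subspaces with $c(C_1,C_2)\le c$, the best worst case factor per
sweep over all choices of multipliers is exactly
\[
\exp\left(-\frac{\pi(1-c^2)}{2\AGM(1,c^2)}\right),
\]
where $\AGM$ is the arithmetic-geometric mean. It is attained, without knowing
$c$, by multiplying the corrections by any fixed $t>1$ before each sweep
(Theorem \ref{thm:agm}). The speedup over Dykstra's factor $c^2$ lies between
$1$ and $\pi/2$, and tends to $\pi/2$ as $c\to1$.
\end{enumerate}
All results are in exact arithmetic, and in (1) we do not bound the number of
steps. The lower bounds apply to the algorithms of Definition \ref{def:run},
not to all methods that use projections.

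\subsection{Notation}

When $m=2$, we put $i':=3-i$. The polar of a cone $\cN$ is $\cN^\circ$. For a
closed convex cone, Moreau's decomposition states that
$z=P_{\cN}(z)+P_{\cN^\circ}(z)$ with orthogonal summands. ``Almost every''
refers to Lebesgue measure.

\section{Preliminaries}

\begin{assumption}\label{as:poly}(Polyhedral data) We have $X=\R^n$ and
$C_i=\{x:F_ix\le b_i\}$ with $F_i\in\R^{K\times n}$ and $b_i\in\R^K$, and
$C\ne\emptyset$.
\end{assumption}

The \emph{data} of the problem are $(F,b,d)$, where $F$ and $b$ stack the $F_i$
and $b_i$. Let $\cN_i$ be the cone generated by the rows of $F_i$ that are
active at $\bar x$, and let
\[
V_i:=\sspan\cN_i,\qquad \Pi_i:=P_{V_i}.
\]
The set $Y:=\{y:v(y)=0\}$ consists of the $y$ with $y_i\in\cN_i$ and
$\sum_iy_i=d-\bar x$. It is nonempty by the KKT conditions. The next two
results are known in essence \cite{LT93,WL14,Yun14,DH94}. We prove them in the
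form that we need.

\begin{lem}\label{lem:linear}(Linear convergence on level sets) Under
Assumption \ref{as:poly}, for each $R\ge0$ there are $L>0$ and $\rho\in(0,1)$
such that $v(y)\le R$ implies
\[
\dist(y,Y)^2\le Lv(y)\quad\mbox{and}\quad v(S(y))\le\rho v(y).
\]
\end{lem}
\begin{proof}
The sum of support functions in \eqref{eq:v} has a polyhedral domain, on which
it is a maximum of finitely many linear functions. So $Y$ is the solution set
of a finite linear system, which a point $y$ of that domain violates by at most
$\sqrt{2v(y)}+v(y)$. By Hoffman's theorem \cite{Hof52}, the distance to the
solution set of a consistent finite linear system is at most a constant times
the violation. This gives the first inequality.

Let $y^+=S(y)$. Each block problem is strongly convex with modulus $1$, so
$v(y)-v(y^+)\ge\frac12\|y^+-y\|^2$. The optimality conditions of the block
problems show that $g_i:=\sum_{l>i}(y^+_l-y_l)$ defines a subgradient $g$ of
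$v$ at $y^+$. Since $\|g\|\le m\|y^+-y\|$,
\[
v(y^+)^2\le\|g\|^2\dist(y^+,Y)^2\le2m^2L\,[v(y)-v(y^+)]\,v(y^+).
\]
Take $\rho=2m^2L/(1+2m^2L)$.
\end{proof}

\begin{prop}\label{prop:two}(Dykstra's rate for two polyhedra) Suppose
Assumption \ref{as:poly} holds, $m=2$ and $\|\Pi_1\Pi_2\|\le c$ with
$c\in(0,1)$. After $j$ projection steps of Dykstra's algorithm,
$\|x(y)-\bar x\|=O(c^j)$.
\end{prop}
\begin{proof}
Since $p\to\bar x$ in \eqref{eq:step}, eventually every constraint active at
$p$ is active at $\bar x$. From then on $C_i$ may be replaced by
$\bar x+\cN_i^\circ$, and the step is
$y_i\leftarrow P_{\cN_i}\Pi_i(d-\bar x-y_{i'})$. Any $\bar y\in Y$ is fixed by
this step. Once $y_{i'}\in V_{i'}$, the new $y_i$ therefore satisfies
$\|y_i-\bar y_i\|\le c\|y_{i'}-\bar y_{i'}\|$.
\end{proof}

We shall also use that $\|\Pi_1\Pi_2\|\le c$ implies
\begin{equation}\label{eq:angle}
\|a_1+a_2\|^2\ge(1-c)(\|a_1\|^2+\|a_2\|^2)\quad
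\mbox{for all }a_1\in V_1,\ a_2\in V_2.
\end{equation}

\section{Algorithm statement}

Each step \eqref{eq:step} stores the halfspace
$\{x:\langle z-p,x-p\rangle\le0\}\supset C_i$, with normal $z-p$. Let $\cK_i$
be the convex cone generated by the normals stored so far for $C_i$. Initially
$\cK_i=\{0\}$.

\begin{defn}\label{def:run}(Runs and greedy runs)
\begin{enumerate}
\item A \emph{greedy step} chooses $Q\subset\{1,\dots,m\}$ and, for $i\in Q$,
an intersection $\cP_i$ of halfspaces stored for $C_i$ such that
$\delta^*(y_i,\cP_i)=\delta^*(y_i,C_i)$. It replaces $(y_i)_{i\in Q}$ by a
minimizer of
\begin{equation}\label{eq:QP}
\tfrac12\|x(y)\|^2+\sum_{i\in Q}\delta^*(y_i,\cP_i)
\end{equation}
with the other blocks fixed.
\item A \emph{reweighting step} replaces $y$ by any element of
$\cK_1\times\cdots\times\cK_m$.
\item A \emph{run} starts at $y=0$ and performs projection steps and
reweighting steps in any order. A \emph{greedy run} uses only projection steps
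and greedy steps.
\end{enumerate}
\end{defn}

A greedy step is a reweighting step, because $\delta^*(\cdot,\cP_i)$ is
infinite outside $\cK_i$. It does not increase $v$, because
$\delta^*(\cdot,\cP_i)\ge\delta^*(\cdot,C_i)$ with equality at the old $y_i$.
After $j$ projection steps of a run, put
\begin{equation}\label{eq:Delta}
\Delta_j:=\min\{\|x(y)-\bar x\|:y\in\cK_1\times\cdots\times\cK_m\}.
\end{equation}
No primal iterate before the next projection step has error below $\Delta_j$.

\begin{rem}(On the class of runs) A greedy step is the SHQP step of
\cite[Algorithm 4.2]{Pan17}, with polyhedra built from generated halfspaces as
in \cite[Proposition 7.4]{Pan17}. Some restriction on $\cP_i$ is needed, since
$\cP_i=C_i$ would solve \eqref{eq:BAP} at once. We place no limit on memory or
on the sampling order, and the choices in a run may depend on the data in any
way, even on $\bar x$.
\end{rem}

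We analyze two particular runs.

\begin{alg}\label{alg:A}(SHQP with small rescalings) Let $X=\R^n$,
$\eta\in[0,1]$, $\eta_k:=\eta(-1/2)^k$ and $y^0=0$.

01\quad For $k=1,2,\dots$

02\quad\quad $y\leftarrow(1+\eta_k)y^{k-1}$.

03\quad\quad Perform $2^k$ sweeps.

04\quad\quad Get $y^k$ by a greedy step with $Q=\{1,\dots,m\}$.

05\quad End for

\noindent In line 4, $\cP_i$ uses the halfspace from the latest sweep, and
those from sweeps $n+1,\dots,2n$ of cycles $k-1$ and $k$, as far as these
exist. Further stored halfspaces may be added.
\end{alg}

For $\eta=0$, Algorithm \ref{alg:A} is a greedy run. By duality, $x(y^k)$ is
the projection of $d$ onto $\bigcap_i\cP_i\supset C$, so the event
$x(y^k)=\bar x$ is detected by the test $x(y^k)\in C$.

\begin{alg}\label{alg:B}(SHQP with inflated corrections) Let $t>1$, $N\ge1$ and
$y=0$.

01\quad Repeat $N$ times: $y\leftarrow S(ty)$.

02\quad Perform a greedy step with $Q=\{1,\dots,m\}$ and all stored halfspaces.
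\end{alg}

\section{Finite termination for almost all polyhedral problems}

Assumption \ref{as:poly} is in force in this section. Let
$V:=V_1\times\cdots\times V_m$, and define the linear map $T:X^m\to V$
recursively by
\begin{equation}\label{eq:T}
(Te)_i=-\Pi_i\Big(\sum_{l<i}(Te)_l+\sum_{l>i}e_l\Big),\qquad i=1,\dots,m.
\end{equation}

\begin{assumption}\label{as:nondeg}(Nondegeneracy)
\begin{enumerate}
\item The rows of $F$ active at $\bar x$ are linearly independent, and
$d-\bar x$ is a combination of them with strictly positive coefficients. In
particular, $Y$ has a single element $\bar y$, and $\dim V\le n$.
\item The space $W:=T^nV$ is spanned by $\{T^l\bar y:l\ge n\}$.
\end{enumerate}
\end{assumption}

Condition (2) is Kalman's controllability condition for $T$ on $W$. A rescaling
pushes the iteration in the direction $\bar y$, and (2) says that this excites
every mode that does not die out in finitely many sweeps. As $\dim V\le n$, we
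have $TW=W$, and the first $n$ vectors in (2) already span $W$. Hence
\begin{equation}\label{eq:W}
W=\sspan\{T^l\bar y:n+1\le l\le2n\},\qquad
T^lX^m\subset W\mbox{ for }l\ge n+1.
\end{equation}

\begin{lem}\label{lem:local}(Sweeps near $\bar y$) Suppose Assumption
\ref{as:nondeg}(1) holds. For all $y$ near $\bar y$, we have
$S(y)=\bar y+T(y-\bar y)$, and the halfspace stored for $C_i$ in this sweep is
$\{x:\langle S(y)_i,x-\bar x\rangle\le0\}$.
\end{lem}
\begin{proof}
For $z$ near $\bar x+\bar y_i$, put $a=\Pi_i(z-\bar x)$ and $p=z-a$. Then $a$
is a positive combination of the active rows of $F_i$. The vector $p-\bar x$ is
small and orthogonal to $V_i$, so $p\in C_i$, and $p$ has the same active rows
of $F_i$ as $\bar x$. Thus $p=P_{C_i}(z)$ and
$\langle a,p\rangle=\langle a,\bar x\rangle$. Apply this for $i=1,\dots,m$ in
turn, noting that $z=\bar x+\bar y_i-\sum_{l\ne i}(y_l-\bar y_l)$ in
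\eqref{eq:step}.
\end{proof}

To show that Assumption \ref{as:nondeg} is generic, we need a fact about block
Gauss-Seidel matrices. Fix a partition of $\{1,\dots,s\}$ into consecutive
blocks. Write a symmetric $s\times s$ matrix as $H=D+U+U^\top$, with $D$ block
diagonal and $U$ strictly block upper triangular.

\begin{lem}\label{lem:GS}(Eigenspaces of Gauss-Seidel matrices) For almost
every positive definite $H$, each nonzero complex eigenvalue of
$-(D+U^\top)^{-1}U$ has a one dimensional eigenspace.
\end{lem}
\begin{proof}
We may assume $s\ge2$. Fix the off-diagonal entries of $H$, and let its
diagonal $h$ range over $\mathbb C^s$. The eigenspace for $\lambda\ne0$ is the
kernel of $B(\lambda,h):=D+U^\top+\lambda^{-1}U$. Consider the algebraic set
\[
Z:=\{(\lambda,h)\in(\mathbb C\setminus\{0\})\times\mathbb C^s:
\dim\ker B(\lambda,h)\ge2\}.
\]
For fixed $\lambda$, the polynomial $\Phi(h)=\det B(\lambda,h)$ contains the
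monomial $h_1\cdots h_s$ and has degree one in each variable. So it is nonzero
and has no repeated factor, and the set $\{\Phi=0,\nabla\Phi=0\}$ has dimension
at most $s-2$. This set contains the fiber of $Z$ over $\lambda$, because the
partial derivatives of $\Phi$ are minors of order $s-1$.

It follows that $\dim Z\le s-1$. The projection of $Z$ to $\mathbb C^s$ thus
lies in the zero set of a nonzero polynomial, which meets $\R^s$ in a null set.
The exceptional matrices $H$ form a semialgebraic, hence measurable, set, and
Fubini's theorem finishes the proof.
\end{proof}

\begin{prop}\label{prop:generic}(Nondegeneracy is generic) Fix $n$, $m$ and
$K$. Assumption \ref{as:nondeg} holds for almost every $(F,b,d)$ with
$C\ne\emptyset$.
\end{prop}
\begin{proof}
For a set $J$ of at most $n$ rows, let $H_J=F_JF_J^\top$, with blocks given by
the sets $C_i$. For almost every $F$, each $F_J$ has full row rank. The map
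$F_J\mapsto H_J$ is a submersion on such matrices, so preimages of null sets
are null. Hence, for almost every $F$, every $H_J$ also satisfies the
conclusion of Lemma \ref{lem:GS}. Fix such an $F$.

Any $n+1$ of the equations $Fx=b$ are consistent only for $b$ in a proper
subspace. So for almost every $b$, no point has more than $n$ active rows. Fix
such a $b$ with $C\neq\emptyset$.

Consider the points $d$ for which the active set at $\bar x$ is a given $J$.
The case $J=\emptyset$ is trivial. Otherwise the rows in $J$ give a basis of
$V$. In this basis, $T|_V$ is the matrix of Lemma \ref{lem:GS} for $H_J$, and
$\bar y$ has the coordinates
\[
\xi=H_J^{-1}(F_Jd-b_J)\ge0.
\]
This formula defines a surjective affine map of $d$, so $\xi$ avoids any given
null set for almost every $d$. Avoiding the coordinate hyperplanes gives
condition (1). The map $T|_W$ is invertible and has one dimensional
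eigenspaces, so it has a cyclic vector. Its noncyclic vectors are then the
zeros of a nonzero polynomial, namely the Krylov determinant. Since $T^n$ maps
$V$ onto $W$, condition (2) fails only for $\xi$ in a null set.

There are finitely many $J$ and the exceptional data form a semialgebraic set,
so Fubini's theorem applies.
\end{proof}

\begin{thm}\label{thm:finite}(Finite termination) Run Algorithm \ref{alg:A}
with any $\eta\in(0,1]$ under Assumption \ref{as:poly}.
\begin{enumerate}
\item There are $R\ge0$ and $\rho\in(0,1)$ with $v(y^k)\le R\rho^{2^k}$ for all
$k\ge1$. Thus $x(y^k)\to\bar x$ linearly in the number of projection steps.
\item If Assumption \ref{as:nondeg} holds, then $y^k=\bar y$ and
$x(y^k)=\bar x$ for all large $k$. In particular, this is so for almost every
$(F,b,d)$ with $C\ne\emptyset$.
\end{enumerate}
\end{thm}
\begin{proof}
For $t>0$ we have $x(ty)-\bar x=t(x(y)-\bar x)+(1-t)(d-\bar x)$. The support
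functions in \eqref{eq:v} are nonnegative and positively homogeneous, so the
triangle inequality in $X\times\R$ gives
\[
\sqrt{2v(ty)}\le(1+|t-1|)\sqrt{2v(y)}+|t-1|\,\|d-\bar x\|.
\]
Hence line 2 multiplies $\sqrt{2v}+\|d-\bar x\|$ by at most $1+|\eta_k|$. Lines
3 and 4 do not increase $v$, and $\sum_k|\eta_k|\le1$. So $v$ stays below some
$R$ throughout the run, and Lemma \ref{lem:linear} gives
$v(y^k)\le R\rho^{2^k}$. The first $k$ cycles use fewer than $m2^{k+1}$
projection steps. This proves (1).

Now suppose Assumption \ref{as:nondeg} holds. By (1) and Lemma
\ref{lem:linear}, $\|y^{k-1}-\bar y\|=o(|\eta_k|)$. Therefore
\[
e^k:=(1+\eta_k)y^{k-1}-\bar y\quad\mbox{satisfies}\quad e^k/\eta_k\to\bar y.
\]
For large $k$, Lemma \ref{lem:local} applies to the first $2n$ sweeps of cycle
$k$. The normals stored in sweep $l$ are the blocks of $\bar y+T^le^k$, and the
corresponding inequalities are tight at $\bar x$. Let
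\[
\mathcal E_k:=\{T^le^{k-1},\,T^le^k:n+1\le l\le2n\},
\]
which is a subset of $W$ by \eqref{eq:W}.

\textbf{Claim:} For large $k$, the convex hull of $\mathcal E_k$ contains $0$.

If not, then for infinitely many $k$ there is a unit vector $\zeta_k\in W$
whose inner products with all elements of $\mathcal E_k$ are nonnegative.
Divide these by $|\eta_{k-1}|$ or $|\eta_k|$, and let $\zeta$ be a cluster
point of the $\zeta_k$. Since $\eta_{k-1}$ and $\eta_k$ have opposite signs, we
get $\langle\zeta,\pm T^l\bar y\rangle\ge0$ for $n+1\le l\le2n$. By
\eqref{eq:W}, the unit vector $\zeta\in W$ is orthogonal to $W$. This
contradiction proves the claim.

By the claim, each $\bar y_i$ is a convex combination of normals of
inequalities of $\cP_i$ that are tight at $\bar x$. Hence
$\delta^*(\bar y_i,\cP_i)=\langle\bar y_i,\bar x\rangle=\delta^*(\bar y_i,C_i)$.
Up to a constant, the objective \eqref{eq:QP} in line 4 is therefore at least
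$v$ everywhere and equal to $v$ at $\bar y$. Its minimizer satisfies
$v(y^k)\le v(\bar y)=0$, so $y^k=\bar y$. The last assertion follows from
Proposition \ref{prop:generic}.
\end{proof}

\section{Lower bound 1: Greedy runs}

We now show that $\eta>0$ is essential in Theorem \ref{thm:finite}. In the
problems below, each optimal correction has a large component that is easy to
find and a small component that is hard to find. The large component makes any
rescaling costly in terms of $v$. As a result, all normals stored by a greedy
run stay on one side of the optimal normal.

\begin{assumption}\label{as:planes}(Two cones in $\R^4$) For $i=1,2$, the pair
$u_i,w_i$ is an orthonormal basis of a plane $V_i\subset\R^4$, and
\[
\langle u_1,u_2\rangle=-c_1,\quad\langle w_1,w_2\rangle=-c_2,\quad
\langle u_1,w_2\rangle=\langle w_1,u_2\rangle=0,
\]
where $0\le c_2<c_1<1$. We have $C_i=\cN_i^\circ$ for a closed convex cone
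$\cN_i\subset V_i$ containing $u_i$ and $w_i$. Moreover,
$d=\bar y_1+\bar y_2$, where $\bar y_i=\alpha_iu_i+\tau_iw_i$ with
$\alpha_i,\tau_i>0$. Finally, there are $0<\nu_0\le\nu\le\frac12$ with
\begin{equation}\label{eq:params}
\alpha_i<\nu\tau_i,\qquad\alpha_i-c_1\alpha_{i'}>2\nu_0\tau_i,\qquad
c_2<c_1\nu_0^2.
\end{equation}
\end{assumption}

Here $d\in\cN_1+\cN_2$, so $\bar x=0$, and $\|\Pi_1\Pi_2\|=c_1$.

\begin{lem}\label{lem:greedy}(Stored normals stay on one side) Under Assumption
\ref{as:planes}, every greedy run satisfies
$\Delta_j\ge\sqrt{1-c_1}\,\epsilon_j$ for all $j$, where
\[
\epsilon_j:=\frac{\min(\alpha_1,\alpha_2)}2
\left(c_1\frac{1-\nu^2}{1+\nu^2}\right)^j.
\]
\end{lem}
\begin{proof}
Say that a vector of $V_i$ has \emph{slope} $\mu$ if it is a positive multiple
of $\mu u_i+w_i$, and give the zero vector the slope $\nu_0$. For $y_i\in V_i$
with slope $\mu_i$, write $y_i=\bar y_i-e_iu_i-s_iw_i$ and put
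\[
\ell_i:=e_i-\mu_is_i=\alpha_i-\mu_i\tau_i,\qquad z_i:=s_i+\mu_ie_i.
\]
Then
\begin{equation}\label{eq:invert}
(1+\mu_i^2)e_i=\ell_i+\mu_iz_i,\qquad(1+\mu_i^2)s_i=z_i-\mu_i\ell_i.
\end{equation}
We prove by induction on the steps that, whenever $j$ projection steps have
been made,
\begin{enumerate}
\item[(a)] every element of $\cK_i$ has a slope between $\nu_0$ and
$(\alpha_i-\epsilon_j)/\tau_i$, and
\item[(b)] the current $y$ has $z_1\ge0$ and $z_2\ge0$.
\end{enumerate}
By \eqref{eq:params}, $\nu_0<(\alpha_i-\epsilon_j)/\tau_i<\nu$. Thus (a) gives
$\mu_i\le\nu$ and $\ell_i\ge\epsilon_j$. The vectors allowed in (a) form a
convex cone that grows with $j$, so (a) need only be checked for each new
normal. Since $y_i=0$ has $z_i>0$, both statements hold initially.

\emph{Projection step on $C_i$.} From (a), (b) and \eqref{eq:invert},
\[
\frac{\epsilon_j}{1+\nu^2}\le e_{i'}\le\alpha_{i'},\qquad
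-\nu e_{i'}\le s_{i'}\le\frac{e_{i'}}{\nu_0}.
\]
The vector $\Pi_i(d-y_{i'})$ has $e_i=c_1e_{i'}$ and $s_i=c_2s_{i'}$. By
\eqref{eq:params},
\[
|s_i|\le\nu_0e_i,\qquad\alpha_i-e_i>2\nu_0\tau_i,\qquad0<\tau_i-s_i<2\tau_i.
\]
So this vector lies in $\cN_i$, and it equals the new correction
$P_{\cN_i}(d-y_{i'})$. Its slope $\mu_i=(\alpha_i-e_i)/(\tau_i-s_i)$ exceeds
$\nu_0$, and it is at most $\nu$ because $\alpha_i<\nu\tau_i$ and
$e_i\ge\nu s_i$. Hence $z_i\ge0$ and
$\ell_i\ge(1-\nu^2)e_i\ge\epsilon_{j+1}$. These are (b) and (a) for $j+1$.

\emph{Greedy step.} Statement (a) is unaffected. Suppose that after the step
$z_i=\min(z_1,z_2)<0$. Then $y_i$ has changed, so $i\in Q$, and also $y_i\ne0$.
The stored halfspaces are cones, so \eqref{eq:QP} minimizes $\|x(y)\|$ over a
product of cones. Varying the length of $y_i$ gives
$\langle x(y),\mu_iu_i+w_i\rangle=0$. Since $x(y)=\sum_l(e_lu_l+s_lw_l)$, this
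says that $z_i=c_1\mu_ie_{i'}+c_2s_{i'}$. By \eqref{eq:invert},
\[
(1+\mu_{i'}^2)z_i=(c_2+c_1\mu_i\mu_{i'})z_{i'}+(c_1\mu_i-c_2\mu_{i'})\ell_{i'}.
\]
The last term is nonnegative, and $0\le c_2+c_1\mu_i\mu_{i'}\le2\nu^2<1$. So
$z_i\ge\beta z_{i'}\ge\beta z_i$ for some $\beta\in[0,1)$, which contradicts
$z_i<0$. This completes the induction.

For any $y\in\cK_1\times\cK_2$, statement (a), \eqref{eq:angle} and the
Cauchy-Schwarz inequality now give
\[
\|x(y)\|^2\ge(1-c_1)\sum_i(e_i^2+s_i^2)
\ge(1-c_1)\sum_i\frac{\ell_i^2}{1+\mu_i^2}\ge(1-c_1)\epsilon_j^2.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:greedy}(Greedy steps do not improve the rate) Let
$0<q<c<1$. In each of the following problems $\|\Pi_1\Pi_2\|\le c$, and there
is $\epsilon>0$ such that every greedy run has $\Delta_j\ge\epsilon q^j$ for
all $j$:
\begin{enumerate}
\item a problem with two subspaces of $\R^4$ such that $c(C_1,C_2)\le c$;
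\item all problems in a nonempty open set of data $(F,b,d)$ with $n=4$ and
$m=K=2$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $c_1\in(q,c)$ and $\nu\in(0,\frac12]$ with
$c_1(1-\nu^2)/(1+\nu^2)>q$. The numbers
\[
\alpha_i=1,\qquad\tau_i=2/\nu,\qquad\nu_0=(1-c_1)\nu/8,\qquad c_2=c_1\nu_0^2/2
\]
satisfy \eqref{eq:params}. For (1), take $\cN_i=V_i$ and apply Lemma
\ref{lem:greedy}. The pair $C_1,C_2$ is the orthogonal sum of two pairs of
lines whose angles have cosines $c_1$ and $c_2$, so $c(C_1,C_2)=c_1$.

For (2), let $F_i$ have the rows $2u_i-w_i$ and $2w_i-u_i$, and let $b=0$. Then
$u_i$ and $w_i$ are in the relative interior of $\cN_i$. For nearby data, the
four bounding hyperplanes meet in one point. Runs commute with translations, so
we take this point as the origin. Up to signs, the $u_i$ and $w_i$ are singular
vectors of $\Pi_1:V_2\to V_1$. The singular values $c_1>c_2>0$ are simple, so
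they and their singular vectors depend continuously on the row spaces of $F_1$
and $F_2$. The coordinates $\alpha_i,\tau_i$ of $d$ are then continuous in the
data too. All the required inequalities are strict, so Lemma \ref{lem:greedy}
applies to all nearby data.
\end{proof}

\begin{rem}(The cases $\eta=0$ and $\eta>0$) Every problem in the open set just
constructed satisfies Assumption \ref{as:nondeg}. Indeed, (1) is clear, $T$ has
rank $2$, and the second block of $T^l\bar y$ is
$c_1^{2l}\alpha_2u_2+c_2^{2l}\tau_2w_2$. So Algorithm \ref{alg:A} reaches
$\bar x$ on all of these problems if $\eta>0$, and on none of them if $\eta=0$.
\end{rem}

\section{Lower bound 2: Arbitrary runs}

Next, we show that no run improves on the rate of Proposition \ref{prop:two} in
the worst case. Each set in the example is given by orthonormal constraints, as
in \cite[Example 4.7]{Pan17}.

\begin{thm}\label{thm:all}(Dykstra's rate is optimal for two polyhedra) Let
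$0<q<c<1$. There is a problem with two polyhedral cones in $\R^6$ and
$\|\Pi_1\Pi_2\|\le c$ on which every run satisfies
\[
\Delta_j\ge\tfrac15\sqrt{1-c}\,(c-q)^2q^j\quad\mbox{for all }j.
\]
\end{thm}
\begin{proof}
Put $g=(c-q)/2$ and
\[
G=\begin{pmatrix}q&g&0\\g&0&-g\\0&-g&0\end{pmatrix},\qquad
\mbox{so that }\|G\|\le q+\sqrt2g\le c.
\]
Since $\|G\|<1$, there are $F_1,F_2\in\R^{3\times6}$ with $F_iF_i^\top=I$ and
$F_1F_2^\top=-G$. Let $C_i=\{x:F_ix\le0\}$, let $\bar y_i$ be the third row of
$F_i$, and let $d=\bar y_1+\bar y_2$. Then $\bar x=0$ and
$\|\Pi_1\Pi_2\|=\|G\|$.

Use the rows of $F_i$ as a basis of $V_i$, so that $\cN_i$ is the nonnegative
orthant. If $y_{i'}=(\alpha,\phi,\tau)\ge0$, then
$\Pi_i(d-y_{i'})=(0,0,1)+G(\alpha,\phi,\tau-1)$. A projection step on $C_i$
takes the positive part of this vector, and so stores the normal
\[
(\alpha^+,\phi^+,\tau^+)=
\big(q\alpha+g\phi,\ g\max(\alpha+1-\tau,0),\ \max(1-g\phi,0)\big).
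\]
We claim that after $j$ projection steps, all elements of $\cK_1$ and $\cK_2$
satisfy
\begin{equation}\label{eq:inv}
q\alpha+g\phi\ge\epsilon_j\tau,\qquad\mbox{where }\epsilon_j:=g^2q^j.
\end{equation}
This holds for $j=0$, and it is preserved by nonnegative combinations. If
$y_{i'}$ satisfies it, then
\[
q\alpha^++g\phi^+\ge q\epsilon_j\tau+g^2\max(1-\tau,0)
\ge\epsilon_{j+1}\ge\epsilon_{j+1}\tau^+.
\]
This proves the claim. For $y_i\in\cK_i$, it gives
\[
\epsilon_j\le q\alpha+g\phi+\epsilon_j(1-\tau)\le\sqrt3\,\|y_i-\bar y_i\|.
\]
By \eqref{eq:angle}, $\Delta_j^2\ge\frac23(1-c)\epsilon_j^2$, and the theorem
follows.
\end{proof}

\section{The optimal rate for two subspaces}

For two subspaces, reweighting does improve the worst case rate, and we now
find by how much. Fix $c\in(0,1)$, and put
\[
\kappa:=c^2,\qquad\gamma:=\frac{\pi(1-\kappa)}{2\AGM(1,\kappa)},\qquad
\|r\|_\kappa:=\max_{0\le\lambda\le\kappa}|r(\lambda)|.
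\]
Throughout this section $N$ is large, and
\[
h:=\Big(\frac{\log N}N\Big)^{1/3},\qquad
\varepsilon_N:=Nh^2=\frac{\log N}h=N^{1/3}(\log N)^{2/3}.
\]
The constants in $O(\cdot)$, and the meaning of ``large'', depend only on $c$
and on the parameter $t$ of Algorithm \ref{alg:B}. The number $\gamma$ enters
through a classical harmonic measure.

\begin{lem}\label{lem:omega}(Harmonic measure of a slit) There is a continuous
function $\omega$ on the closed unit disc that equals $0$ on the unit circle,
equals $1$ on the segment $[0,\kappa]$, and is harmonic elsewhere. Moreover:
\begin{enumerate}
\item $\gamma\,\omega(e^{-w})=\re w+O(|w|^3)$ as $w\to0$ with $\re w\ge0$.
\item $\omega(z)\le\omega(|z|)$ for $\kappa<|z|\le1$.
\item $1-\omega(z)\le L\dist(z,[0,\kappa])^{1/2}$ for some $L=L(\kappa)$.
\end{enumerate}
\end{lem}
\begin{proof}
With principal square roots, $\psi(z):=z\sqrt{1-\kappa/z}\sqrt{1-\kappa z}$ is
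holomorphic and nonzero on $\{|z|<1/\kappa\}\setminus[0,\kappa]$. Define
\[
\omega(z):=\frac1I\re\int_z^1\frac{d\zeta}{\psi(\zeta)},\qquad
I:=\int_\kappa^1\frac{d\lambda}{\psi(\lambda)}.
\]
On the unit circle $\psi(\zeta)=\zeta|1-\kappa\zeta|$, so $d\zeta/\psi$ is
purely imaginary along it. Hence $\omega$ is single valued, harmonic, and zero
on the circle. In the disc,
$1/|\psi(z)|=O(|z|^{-1/2}+|z-\kappa|^{-1/2})$, so $\omega$ extends continuously
to both sides of the segment. There $\psi^2=z(z-\kappa)(1-\kappa z)\le0$, so
$\omega$ has the constant value $\omega(\kappa)=1$.

Integrating the bound on $1/|\psi|$ from $z$ to the nearest point of the
segment gives (3). Integrating along a radius and using
$|\psi(\zeta)|\ge\psi(|\zeta|)$ gives (2). The substitution $\zeta=e^{-u}$
gives
\begin{equation}\label{eq:omega}
I\omega(e^{-w})=\re\int_0^w\frac{du}{\sqrt{(1-\kappa)^2-4\kappa\sinh^2(u/2)}}
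=\frac{\re w}{1-\kappa}+O(|w|^3).
\end{equation}
To find $I$, note that $\lambda\mapsto1/\lambda$ shows
$2I=\int_\kappa^{1/\kappa}d\lambda/\psi(\lambda)$. Substituting
$\lambda=\kappa\cos^2\phi+\kappa^{-1}\sin^2\phi$ yields
\[
I=\int_0^{\pi/2}\frac{d\phi}{\sqrt{\kappa^2\cos^2\phi+\sin^2\phi}}
=\frac\pi{2\AGM(1,\kappa)},
\]
where the last equality is Gauss's formula. Thus $\gamma=(1-\kappa)I$, and (1)
follows.
\end{proof}

\begin{lem}\label{lem:lower}(Lower bound for nonnegative coefficients) If $p$
is a polynomial of degree less than $N$ with nonnegative coefficients, then
$r(z):=1-(1-z)p(z)$ satisfies
$\|r\|_\kappa\ge\exp(-\gamma N-O(\varepsilon_N))$.
\end{lem}
\begin{proof}
Let $E=\|r\|_\kappa$. Since $r(1)=1$, we have $E>0$, and we may assume $E<1$.
Let $s$ be the smallest number in $[0,1]$ with $|r(s)|=1$. At
$\lambda=(1-1/N)s$ we have $(1-\lambda)p(\lambda)\le2$, so $p(\lambda)\le2N$.
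As the coefficients of $p$ are nonnegative, for $|z|\le1$ we get
\[
|p(sz)|\le p(s)\le(1-1/N)^{-(N-1)}p(\lambda)\le2eN.
\]
So $f(z):=r(sz)$ satisfies $|f|\le12N$ on the unit disc, $|f|\le E$ on
$[0,\kappa]$, and $|f(1)|=1$. The maximum principle gives
\[
\log|f(z)|\le\log(12N)+
\begin{cases}-\omega(z)\log(1/E)&\mbox{if }|z|\le1,\\
N\log|z|&\mbox{if }|z|\ge1.\end{cases}
\]
The subharmonic function $\log|f(e^{-w})|$ vanishes at $w=0$, so its mean over
the circle $|w|=h$ is nonnegative. By Lemma \ref{lem:omega}(1),
\[
0\le\log(12N)+\frac{Nh}\pi-\frac{h\,(1-O(h^2))}{\pi\gamma}\log(1/E).
\]
Hence $\log(1/E)\le\gamma N+O(\varepsilon_N)$.
\end{proof}

For the matching upper bound, fix $t>1$ and let
\[
\varphi_k(z):=(1-z)\sum_{l=0}^{k-1}(tz)^l.
\]

\begin{lem}\label{lem:upper}(Upper bound for inflated corrections) There are
$a_1,\dots,a_N\ge0$ such that $r:=1-\sum_{k=1}^Na_k\varphi_k$ satisfies
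$\|r\|_\kappa\le\exp(-\gamma N+O(\varepsilon_N))$.
\end{lem}
\begin{proof}
Let $E$ be the distance in $\|\cdot\|_\kappa$ from $1$ to the cone generated by
$\varphi_1,\dots,\varphi_N$. It is attained, and it is positive because
$\varphi_k(1)=0$. By the Hahn-Banach theorem, there is a signed measure
$\sigma$ on $[0,\kappa]$ of total variation $1$ with $\int d\sigma=E$ and
$\int\varphi_k\,d\sigma\le0$ for $1\le k\le N$. Put
\[
G_k:=\int\lambda^k\,d\sigma(\lambda),\qquad A:=\sum_{k\ge0}|G_k|,\qquad
\mbox{so that }E\le A\le\frac1{1-\kappa}.
\]

We first bound the decay of $G_k$ in terms of $A$. The function
$g(z):=\int z(z-\lambda)^{-1}d\sigma(\lambda)$ is holomorphic off
$[0,\kappa]$, and equals $\sum_kG_kz^{-k}$ for $|z|>\kappa$. On the unit circle
$|g|\le A$. Where $\omega=1-1/N$, Lemma \ref{lem:omega}(3) gives
$|g|\le B:=(LN)^2$, and $B\ge A$ for large $N$. By the maximum principle,
\[
\log|g|\le\log A+\frac{N}{N-1}\,\omega\log(B/A)\quad
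\mbox{on }\{\omega<1-1/N\}.
\]
By Lemma \ref{lem:omega}(1) and (2), the circle $|z|=e^{-h}$ lies in this
region. Cauchy's estimate on that circle gives
\begin{equation}\label{eq:decay}
|G_k|\le ADe^{-hk}\mbox{ for all }k\ge0,\quad\mbox{where }
\log D=\frac{h\,(1+O(h^2))}\gamma\log(B/A).
\end{equation}

Next, we show that an average of the $G_k$ does not decay at all before $k=N$.
Let $\beta=1/t$, $H_0=G_0$ and $H_k=\beta H_{k-1}+(1-\beta)G_k$. By induction,
\[
H_k-H_{k-1}=(1-\beta)\sum_{l=0}^{k-1}\beta^{k-1-l}(G_{l+1}-G_l)
=-(1-\beta)\beta^{k-1}\int\varphi_k\,d\sigma.
\]
Hence $0<H_0\le H_1\le\cdots\le H_N$. For large $N$ we have
$\beta e^h\le(1+\beta)/2$, so \eqref{eq:decay} gives
\[
|H_k|\le\sum_{l=0}^k\beta^{k-l}|G_l|\le\frac{2}{1-\beta}ADe^{-hk}.
\]
Since $G_k=(H_k-\beta H_{k-1})/(1-\beta)$ for $k\ge1$, we conclude that
\[
A\le\frac2{1-\beta}\Big(NH_N+\sum_{k\ge N}|H_k|\Big)\le O(N)\,ADe^{-hN}.
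\]
Thus $\log D\ge hN-O(\log N)$. By \eqref{eq:decay},
$\log(B/A)\ge\gamma N-O(\varepsilon_N)$. As $E\le A$ and $\log B=O(\log N)$,
the lemma follows.
\end{proof}

\begin{thm}\label{thm:agm}(Optimal rate for two subspaces) Let $c\in(0,1)$ and
$t>1$, and let $N$ be large.
\begin{enumerate}
\item For all closed subspaces $C_1,C_2$ of a Hilbert space with
$c(C_1,C_2)\le c$, and all $d$, the output of Algorithm \ref{alg:B} satisfies
\[
\|x(y)-\bar x\|\le\exp\big(-\gamma N+O(\varepsilon_N)\big)\|d-\bar x\|.
\]
\item There are subspaces $C_1,C_2$ of $\R^{2N+2}$ with $c(C_1,C_2)\le c$, and
a point $d\ne\bar x$, such that every run satisfies
\[
\Delta_{2N}\ge\exp\big(-\gamma N-O(\varepsilon_N)\big)\|d-\bar x\|.
\]
\end{enumerate}
\end{thm}
\begin{proof}
(1) Replacing $d$ by $d-\bar x$ leaves the corrections unchanged, so assume
$d\in C^\perp$ and $\bar x=0$. Let $M$ and $\Lambda$ be the restrictions of
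$P_{C_2}P_{C_1}$ and $P_{C_2}P_{C_1}P_{C_2}$ to the invariant subspace
$C^\perp$. Then $\|M\|\le c$, the operator $\Lambda=MM^*$ has its spectrum in
$[0,\kappa]$, and $M^l=\Lambda^{l-1}M$ for $l\ge1$.

Since $y_i\in C_i^\perp$, a projection step applies $P_{C_i}$ to $x(y)$. The
primal point $x_k$ after $k$ sweeps thus satisfies
$x_k=M(d-t(d-x_{k-1}))$, with $x_0=d$. By induction,
\[
\varphi_k(M)d=d-x_k\in\cK_1+\cK_2.
\]
Line 2 minimizes $\|x(y)\|$ over $\cK_1\times\cK_2$, so the output has
$\|x(y)\|\le\|r(M)d\|$ for the polynomial $r$ of Lemma \ref{lem:upper}. Write
$r(z)=r(0)+zr_1(z)$. Markov's inequality
$\|r'\|_\kappa\le2N^2\kappa^{-1}\|r\|_\kappa$ bounds $\|r_1\|_\kappa$, and so
\[
\|r(M)\|\le|r(0)|+\|r_1(\Lambda)M\|\le(1+2N^2/\kappa)\|r\|_\kappa.
\]
The polynomial factor is absorbed by $\exp(O(\varepsilon_N))$.

(2) Let $\lambda_0,\dots,\lambda_N$ be the zeros of the Chebyshev polynomial of
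degree $N+1$ for the interval $[0,\kappa]$. Let $X$ be the orthogonal sum of
one copy of $\R^2$ for each zero. In the copy belonging to $\lambda$, let
$d=(1,0)$, and let $C_1$ and $C_2$ be the lines with unit normals
\[
n_1=(\sqrt{1-\lambda},-\sqrt\lambda),\qquad n_2=(0,1).
\]
Then $\bar x=0$ and $c(C_1,C_2)=\max_l\sqrt{\lambda_l}\le c$.

We claim that after $j$ projection steps, the elements of $\cK_1$ and $\cK_2$
have the components
\[
y_1=p(\lambda)\sqrt{1-\lambda}\,n_1,\qquad
y_2=\tilde p(\lambda)\sqrt{\lambda(1-\lambda)}\,n_2,
\]
where $p$ and $\tilde p$ are polynomials with nonnegative coefficients,
$2\deg p+1\le j$ and $2\deg\tilde p+2\le j$. (Here $\deg0=-\infty$.) Indeed, a
step on $C_1$ stores the normal with polynomial $1+z\tilde p(z)$, a step on
$C_2$ stores the normal with polynomial $p$, and nonnegative combinations
preserve this form.

For $j=2N$ we have $\deg p<N$. The first coordinate of $x(y)$ in each copy is
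$r(\lambda)$, where $r(z)=1-(1-z)p(z)$. Let $a_0,\dots,a_N$ be the coefficients
of $r$ in the Chebyshev basis for $[0,\kappa]$. Discrete orthogonality and the
Cauchy-Schwarz inequality give
\[
\frac{\|x(y)\|^2}{\|d\|^2}\ge\frac1{N+1}\sum_{l=0}^Nr(\lambda_l)^2
=a_0^2+\frac12\sum_{k=1}^Na_k^2\ge\frac{\|r\|_\kappa^2}{2N+1}.
\]
Lemma \ref{lem:lower} completes the proof.
\end{proof}

\begin{rem}(The speedup is less than $\pi/2$) Dykstra's factor per sweep is
$e^{-\ell}$, where $\ell=\log(1/\kappa)$. By Theorem \ref{thm:greedy}(1), no
greedy run does better in the worst case. This includes Algorithm \ref{alg:B}
with $t=1$. Taking $w=\ell$ in the integral in \eqref{eq:omega} gives
\[
\gamma=\int_0^\ell\Big(1-\frac{\sinh^2(u/2)}{\sinh^2(\ell/2)}\Big)^{-1/2}du.
\]
Since $0<\sinh(u/2)/\sinh(\ell/2)<u/\ell$ for $0<u<\ell$, the speedup
$\gamma/\ell$ lies strictly between $1$ and $\pi/2$. This is equivalent to
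known inequalities between the logarithmic and arithmetic-geometric means
\cite{VV94}. The definition of $\gamma$ shows that $\gamma/\ell\to\pi/2$ as
$c\to1$.
\end{rem}

\end{document}
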